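# Estimating the error distribution in semiparametric Box–Cox models with rounded responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $\Lambda_\theta(Y)=m(X)+\varepsilon$, where $\Lambda_\theta$ is the Box–Cox transformation, $\varepsilon$ is independent of $X$, and $Y$ is recorded on a grid of width $\Delta$. The power $\theta$, the non-constant function $m$ and the error distribution $F$ are unknown. We assume that $X$ is scalar, that its density and the response are bounded away from zero and infinity, and that $m$ and $F$ have $s\ge2$ bounded derivatives. If $\Delta\le n^{-\gamma}$ for some $\gamma>0$, the minimax $L_2$ rate for $F$ at each fixed $\theta$ is
$$n^{-1/2}+(\Delta^2/n)^{s/(2s+1)}+\Delta^{\theta s}\,1(\theta\in\{1,2,\dots\}).$$
Root-$n$ estimation is possible exactly when $\Delta=O(n^{-1/(2s)})$ if $\theta=1$, and exactly when $\Delta=O(n^{-1/(4s)})$ for every other power. On any fixed, sufficiently fine grid, $F$ is identified if and only if $\theta$ is not a nonzero integer.

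## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed according to
$$\Lambda_\theta(Y)=m(X)+\varepsilon. \tag{1.1}$$
Here $\Lambda_\theta(y)=(y^\theta-1)/\theta$, with $\Lambda_0=\log$, is the transformation of Box and Cox (1964). The error $\varepsilon$ has mean zero, is independent of $X$, and has distribution function $F$ and density $f$. Heuchenne, Samb and Van Keilegom (2015) obtained an i.i.d. representation and a Gaussian limit, at rate $n^{-1/2}$, for a residual-based estimator of $F$ when $\theta$ and $m$ are unknown.

Their residuals require exact responses. We ask how far this requirement can be relaxed. Suppose that only $X_i$ and
$$[Y_i]=\Delta\lfloor Y_i/\Delta\rfloor$$
are observed. We assume throughout that $X$ is scalar, that its density and $Y$ are bounded away from zero and infinity, that $m$ is not constant, and that $m$ and $F$ have $s\ge2$ bounded derivatives. Interpolation between grid points leaves an error of order $\Delta^s$, which suggests that root-$n$ estimation requires $n\Delta^{2s}=O(1)$. This turns out to be the correct condition only for $\theta=1$.

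With $\mathbb N=\{1,2,\dots\}$, put
$$r_n(\theta,\Delta)=n^{-1/2}+(\Delta^2/n)^{s/(2s+1)}+\Delta^{\theta s}\,1(\theta\in\mathbb N). \tag{1.2}$$
We prove that, for small $\Delta$, no estimator has maximal $L_2$ risk of smaller order than $r_n$, even if $\theta$ is known. We also construct one estimator that attains $r_n$ at every fixed $\theta$, without knowing $\theta$, whenever $\Delta\le n^{-\gamma}$ for some $\gamma>0$. For $\theta\ne1$ the root-$n$ condition is therefore $n\Delta^{4s}=O(1)$. Asymptotically, a model with a nonlinear transformation needs half as many decimals of the response as an untransformed one. For fixed small $\Delta$, we show that identification fails exactly at the nonzero integer powers.

The reason is that a rounded response places $\varepsilon$ in an interval. When $\theta\neq1$, the length of the interval containing a given error value varies with $m(X)$. Comparing intervals of different lengths reveals features of $F$ much finer than $\Delta$. When $\theta\in\mathbb N$, the transformed grid lies in a lattice of spacing $\Delta^\theta/\theta$, and the gain stops at that scale.

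For exact responses, estimation of $\theta$ was studied by Linton, Sperlich and Van Keilegom (2008) and Colling and Van Keilegom (2020). Heteroscedastic and fully nonparametric versions are treated by Neumeyer, Noh and Van Keilegom (2016) and Colling and Van Keilegom (2019). Kowal and Canale (2020) combine transformation and rounding in a Bayesian model with Gaussian errors. Liu and Yu (2019) estimate an unknown error law from ordered responses with a parametric index. That grouping can destroy identification in transformation models goes back to Ridder (1990); see also Brinch (2011). We know of no earlier minimax rate for $F$ in (1.1) under rounding, nor of a classification of the identifiable powers.

The closest mathematical work concerns deconvolution. For $\theta=1$ and known $m$, our problem resembles uniform deconvolution (Groeneboom and Jongbloed, 2003; van Es, 2011). The benefit of several interval lengths, and the role of their arithmetic, are known from boxcar deconvolution. See Casey and Walnut (1994), Johnstone and Raimondo (2004), De Canditiis and Pensky (2006) and Pensky and Sapatinas (2011). In that literature the intervals are known and their lengths can be chosen. Here the lengths are imposed by an unknown power, and the positions depend on an unknown function.

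Section 2 defines the estimator, Section 3 states the results, and Section 4 illustrates them. The proofs occupy Section 5 and two appendices.

## 2 The estimator

For a triple $\eta=(\theta,m,F)$, let $G(x,y)=F(\Lambda_\theta(y)-m(x))$, with $G(x,0)=0$. The index $N=\lfloor Y/\Delta\rfloor$ has conditional probabilities
$$p_k(x)=G(x,(k+1)\Delta)-G(x,k\Delta).$$
Quantities belonging to a second triple $\tilde\eta$ carry a tilde. We write $V_\theta=\Lambda_\theta^{-1}$, extended by $0$ below the range of $\Lambda_\theta$ and by $\infty$ above it. The parameter set $\Theta$, the constant $L$ and the classes $\mathcal P^*\subset\mathcal P$ are defined in Section 3.2. We first treat $\mathcal P^*$, in which $m'$ stays away from zero.

If $\Delta<n^{-1/(2s-1)}$, merge consecutive cells so that the new width, again called $\Delta$, lies in $[n^{-1/(2s-1)},2n^{-1/(2s-1)}]$. Split the sample into parts of sizes $n_1$ and $n_2=n-n_1$, with $n_1=\lfloor n/2\rfloor$ unless stated otherwise.

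**Step 1.** Put $\delta=\Delta^{-1/(2s+1)}n_1^{-s/(2s+1)}$. Let $\mathcal N$ be a smallest subset of $\mathcal P^*$ that approximates every member of $\mathcal P^*$ within $\delta$ in $\theta$ and $m$, and within $\Delta\delta$ in $F$, in supremum norm. The pilot $\tilde\eta$ minimizes over $\mathcal N$ the average, on the first subsample, of the least squares contrast
$$\gamma_\eta(X,N)=\Delta^{-1}\Big\{\sum_kp_k(X)^2-2p_N(X)\Big\}.$$

**Step 2.** On the second subsample, replace the unobserved indicator $1(Y_i\le y)$ by
$$W_i(y)=1([Y_i]<[y])+\tilde G(X_i,y)-\tilde G(X_i,[y]).$$
This is $0$ for $y\le1/L$ and $1$ for $y\ge L+\Delta$, and we set $W_i(\infty)=1$. Define
$$T_i(\vartheta)=\int_0^\infty\big\{\tilde G(X_i,y)^2+(1-2\tilde G(X_i,y))W_i(y)\big\}\,y^{\vartheta-1}dy .$$
Let $\hat\Psi(\vartheta)$ be the empirical covariance of the pairs $(\tilde m(X_i),T_i(\vartheta))$, and let $\hat\theta$ be the smallest minimizer of $|\hat\Psi|$ on $\Theta$.

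**Step 3.** Form the residual distribution and recenter it:
$$\bar F_\vartheta(t)=\frac1{n_2}\sum_{i>n_1}W_i\big(V_\vartheta(t+\tilde m(X_i))\big),\qquad \hat\mu=\int\{\bar F_{\hat\theta}(t)-1(t\ge0)\}dt,\qquad \hat F^*(t)=\bar F_{\hat\theta}(t-\hat\mu).$$

For the larger class $\mathcal P$, divide $[0,1]$ into $K_0$ equal bins. Select the two adjacent bins whose averages of $[Y_i]$ differ most, and rescale their union to $[0,1]$. Our estimator $\hat F$ is $\hat F^*$ computed from these observations, with $L$ replaced by a larger constant $L'$. If some bin is empty, we put $\hat F(t)=1(t\ge0)$. The constants $K_0$ and $L'$ depend only on $\Theta$ and $L$, and are fixed in the proof of Theorem 3.2.

## 3 Asymptotic results

### 3.1 Notations

The symbol $\|\cdot\|$ denotes the Lebesgue $L_2$ norm on the domain of a function, and $\dot\Lambda_\theta=\partial\Lambda_\theta/\partial\theta$. We put
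$$\mathcal Y=[1/(2L),2L],\qquad a_k=\Lambda_\theta(k\Delta),\qquad d_k=a_{k+1}-a_k .$$
For an interval $I$, let $\mathcal K(I)=\{k:[k\Delta,(k+1)\Delta]\subset I\}$.

An integer $J\ge1$ is *admissible* for $\theta$ if $\theta\notin\{1,\dots,J-1\}$. Thus every $J$ is admissible when $\theta\notin\mathbb N$, and $J\le\theta$ is required otherwise.

The positive constants $c,C,\Delta_0$ may change from line to line. They depend on $s,\Theta,L$, and also on $\theta$ and $J$ in statements involving $J$.

### 3.2 Technical assumptions

Fix an integer $s\ge2$, a compact interval $\Theta$ containing $\theta$, and $L\ge2$.

**(A1)** $X$ has a density on $[0,1]$ with values in $[1/L,L]$.

**(A2)** $F$ has mean zero. The functions $m$ on $[0,1]$ and $F$ on $\mathbb R$ are $s$ times continuously differentiable, with derivatives of orders $0,\dots,s$ bounded by $L$.

**(A3)** For every $x$, $m(x)+\varepsilon\in\Lambda_\theta([1/L,L])$ almost surely.

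**(A4)** $\max m-\min m\ge1/L$.

Assumption (A1) is always in force, and the design density is unknown. Let $\mathcal P=\mathcal P(L)$ be the set of triples satisfying (A2)–(A4). Its subset with a given power is $\mathcal P_\theta$, and its subset with $|m'|\ge1/L$ on $[0,1]$ is $\mathcal P^*$.

Assumption (A4) quantifies the non-constancy of $m$ required by Heuchenne et al. (2015). Assumption (A3) keeps the model inside the range of the transformation. It implies that $|\varepsilon|\le C$, that $p_k\le C\Delta$, and that at most $C/\Delta$ cells have positive probability. Also, $c\Delta\le d_k\le C\Delta$ for $k\in\mathcal K(\mathcal Y)$.

### 3.3 Main results

Define the minimax risk
$$\mathcal R_n(\theta,\Delta)=\inf_{\check F}\ \sup\ \big(\mathbb E\|\check F-F\|^2\big)^{1/2}.$$
The supremum is over $\mathcal P_\theta$ and the designs in (A1). The infimum is over all estimators based on $(X_i,[Y_i])_{i\le n}$, which may use $\theta$.

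**Theorem 3.1.** *There are $L_0,c,\Delta_0>0$, depending only on $s$ and $\Theta$, such that the following holds for $L\ge L_0$, $\theta\in\Theta$, $\Delta\le\Delta_0$ and $n\ge1$.*

*(i) $\mathcal R_n(\theta,\Delta)\ge c\,r_n(\theta,\Delta)$.*

*(ii) If $X$ is uniform and $m$ is known to equal a certain linear function $m_0$, the minimax risk is still at least $c\{n^{-1/2}+(\Delta^2/n)^{s/(2s+1)}\}$. For $\theta=1$ it is also at least $c\min\{\Delta^s,(\Delta/n)^{s/(2s+1)}\}$.*

**Theorem 3.2.** *Let $J$ be admissible for $\theta$. For $\eta\in\mathcal P_\theta$, $n\ge2$ and $0<\Delta\le1$,*
$$\big(\mathbb E\|\hat F-F\|^2\big)^{1/2}\le C\big\{n^{-1/2}+(\Delta^2/n)^{s/(2s+1)}+\Delta^{Js}\big\}.$$
*In particular, if $\Delta\le n^{-\gamma}$ for a fixed $\gamma>0$, the risk is at most $C\,r_n(\theta,\Delta)$, with $C$ depending on $s,\Theta,L,\theta,\gamma$.*

**Corollary 3.1.** *Fix $\theta$ and $L\ge L_0$, and let $\Delta=\Delta_n\le\Delta_0$. Then $\mathcal R_n(\theta,\Delta)=O(n^{-1/2})$ if and only if*
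$$n\Delta^{2s}=O(1)\ \text{ when }\theta=1,\qquad n\Delta^{4s}=O(1)\ \text{ when }\theta\ne1. \tag{3.1}$$
*The same equivalence holds when $m=m_0$ is known.*

Below these thresholds we recover, in $L_2$, the form of the representation in Theorem 3.1 of Heuchenne et al. (2015). Their function $h$ can be written as
$$h(t)=f(t)\big\{\mathbb E\dot\Lambda_\theta(Y)-\mathbb E\dot\Lambda_\theta(V_\theta(t+m(X)))\big\},$$
with $h(t)=0$ where $f(t)=0$.

**Theorem 3.3.** *Fix a design and $\eta\in\mathcal P^*$, with $\theta$ interior to $\Theta$. Suppose that (3.1) holds with $o(1)$ in place of $O(1)$. Take $n_1=\lceil\max\{n/\log n,\ n^{1+1/(4s)}\Delta\}\rceil$, where $\Delta$ is the width after merging. Then there is a bounded, mean-zero function $\rho$, not depending on $\Delta$, such that*
$$\hat\theta-\theta=\frac1n\sum_{i=1}^n\rho(X_i,Y_i)+o_P(n^{-1/2})$$
*and*
$$\hat F^*(t)-F(t)=\frac1n\sum_{i=1}^n\big\{1(\varepsilon_i\le t)-F(t)+f(t)\varepsilon_i+\rho(X_i,Y_i)h(t)\big\}+R_n(t),$$
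*where $\|R_n\|=o_P(n^{-1/2})$. Hence $n^{1/2}(\hat F^*-F)$ has a centered Gaussian weak limit in $L_2(\mathbb R)$.*

The last result concerns a fixed grid.

**Theorem 3.4.** *There is $\Delta_0>0$ such that the following holds for all $\Delta\le\Delta_0$ and all $\eta\in\mathcal P(L)$.*

*(i) If $\theta$ is not a nonzero integer, the law of $(X,[Y])$ determines $\eta$ among all triples with a real power, a continuous regression function and a continuous mean-zero error distribution.*

*(ii) If $\theta$ is a nonzero integer, some triple in $\mathcal P(2L)$ with a different error distribution gives the same law of $(X,[Y])$.*

## 4 Illustrations

Take $s=3$ and $\Delta=n^{-\gamma}$. By Theorems 3.1 and 3.2, the minimax rate is $n^{-a}$, with $a$ as in the table. The last column includes the logarithm and the square root.

| $\gamma$ | $\theta=1$ | $\theta=2$ | $\theta=3$ | $\theta\notin\mathbb N$ |
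|---|---|---|---|---|
| $1/6$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| $1/12$ | $1/4$ | $1/2$ | $1/2$ | $1/2$ |
| $1/24$ | $1/8$ | $1/4$ | $3/8$ | $13/28$ |
| $\gamma\downarrow0$ | $0$ | $0$ | $0$ | $3/7$ |

Negative integers also belong to the last column. There $F$ is not identified, but the ambiguity vanishes faster than any power of $\Delta$.

Since the errors are bounded, the lower bounds also hold in supremum norm. The upper bounds are proved only in $L_2$, and their constants are not claimed to be uniform in $\theta$. We do not determine the rate for fixed $\Delta$. The estimator uses $s$ and $L$, and its first step is not meant for computation.

## 5 Proofs

### 5.1 Auxiliary results

Throughout this subsection $\Delta\le\Delta_0$. The propositions are proved in Appendix A.

We begin with an elementary observation. Let $\eta\in\mathcal P$, $\mathcal U=m([0,1])$ and $\mathcal V=\Lambda_\theta([1/L,L])-\mathcal U$. The interval $\mathcal V$ contains the support of $F$. For every sufficiently small constant $\lambda>0$ and every $v_0\in\mathcal V$, there is an interval $I(v_0)\subset\mathcal Y$ of length at least $c\lambda$ such that
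$$\Lambda_\theta(y)-v\in\mathcal U\qquad\text{for all }y\in I(v_0),\ |v-v_0|\le2\lambda. \tag{5.1}$$
Indeed, write $v_0=z-u$ with $z\in\Lambda_\theta([1/L,L])$ and $u\in\mathcal U$. By (A4) there is $u_0$ with $|u_0-u|\le3\lambda$ and $[u_0-3\lambda,u_0+3\lambda]\subset\mathcal U$. Take $I(v_0)=V_\theta([u_0+v_0-\lambda,u_0+v_0+\lambda])$.

**Proposition 5.1.** *Let $\eta\in\mathcal P^*$ and $S_\vartheta(x)=\int G(x,y)(1-G(x,y))y^{\vartheta-1}dy$. Then $S_\theta$ is constant, and for $\vartheta\in\Theta\setminus\{\theta\}$,*
$$|S_\vartheta(x)-S_\vartheta(x')|\le C|\vartheta-\theta|,\qquad \frac{\operatorname{Cov}(m(X),S_\vartheta(X))}{\vartheta-\theta}\ge c .$$

For two triples $\eta,\tilde\eta$, put
$$D=\tilde G-G,\qquad D^\sharp(x,y)=D(x,y)-D(x,[y]),\qquad \kappa^2=\Delta^{-1}\,\mathbb E\sum_k(\tilde p_k-p_k)^2(X).$$
The next inequality is the main step. It bounds the discrepancy *inside* the cells by the discrepancy of the cell probabilities, with a gain of a factor $\Delta$.

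**Proposition 5.2.** *Let $\eta,\tilde\eta\in\mathcal P^*$. Then*
$$|\tilde\theta-\theta|+\|\tilde m-m\|+\|\tilde F-F\|\le C\|D\|. \tag{5.2}$$
*If $J$ is admissible for $\theta$, then*
$$\|D\|\le C(\kappa+\Delta^{Js}),\qquad \|D^\sharp\|\le C(\Delta\kappa+\Delta^{Js}). \tag{5.3}$$

In the next three propositions $\eta\in\mathcal P^*$ is the truth and $\tilde\eta$ is the pilot. A subscript $1$ on an expectation or covariance denotes conditioning on the first subsample. Put
$$B_n=\|D\|^2+\|D^\sharp\|,\qquad \mu=\mathbb E_1(\tilde m-m)(X),\qquad \Phi_\vartheta=\mathbb E_1\bar F_\vartheta,$$
$$q(t)=-f(t)\,\mathbb E\dot\Lambda_\theta(V_\theta(t+m(X))),\qquad \alpha_n(t)=n_2^{-1}\sum_{i>n_1}1(\varepsilon_i\le t)-F(t).$$

**Proposition 5.3.** $\mathbb E\kappa^4\le C\delta^4$.

**Proposition 5.4.** $\mathbb E_1(\hat\theta-\theta)^2\le C(n_2^{-1}+B_n^2)$.

**Proposition 5.5.** *(i) $\|\Phi_\vartheta-F(\cdot+\mu)-(\vartheta-\theta)q\|\le C\{B_n+(\vartheta-\theta)^2\}$ for $\vartheta\in\Theta$.*

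*(ii) $\mathbb E_1\sup_{\vartheta,t}|\bar F_\vartheta(t)-\Phi_\vartheta(t)|^2\le C/n_2$.*

*(iii) If $n_2\to\infty$, $\Delta\to0$, $\|D\|=o_P(1)$ and $e_n\to0$, then*
$$\sup_t\ \sup_{|\vartheta-\theta|+|a|\le e_n}\big|(\bar F_\vartheta-\Phi_\vartheta)(t-a)-\alpha_n(t)\big|=o_P(n_2^{-1/2}).$$

For the lower bounds, choose $w\in(0,1]$ such that $[-3w,3w]\subset\Lambda_\theta([1/2,2])$ for all $\theta\in\Theta$. Let $X$ be uniform and $m_0(x)=w(2x-1)$. Let $F_0$ have a smooth symmetric density supported in $[-w,w]$ and positive on $[-w/2,w/2]$. Choose $L_0\ge4$ so that $(\theta,m_0,F_0)\in\mathcal P(L_0/2)$ for all $\theta\in\Theta$.

**Proposition 5.6.** *Let $L=L_0$. There is $c_0>0$ with the following property. Let $\psi_1,\dots,\psi_M$ be smooth odd functions with disjoint supports in $[-w/4,w/4]$ and derivatives of orders $0,\dots,s$ bounded by $c_0$. Suppose that*
$$n\Delta^{-2}\|\psi_j(\cdot+d_k)-\psi_j\|^2\le c_0\qquad\text{for all } j\le M,\ k\in\mathcal K(\mathcal Y). \tag{5.4}$$
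*Then the squared minimax risk, with $\theta$ and $m=m_0$ known, is at least $cM\min_j\|\psi_j\|^2$.*

**Proposition 5.7.** *Let $\eta\in\mathcal P(L)$, $\theta\ne0$ and $0<\ell\le1$. Suppose that $a_k+1/\theta\in\ell\mathbb Z$ whenever $k\Delta\in\mathcal Y$. For $0<\tau\le c\ell^s$ there is a triple $(\theta,m_\tau,F_\tau)\in\mathcal P(2L)$ giving the same law of $(X,[Y])$, with*
$$\int|F_\tau-F|=\tau\,\mathbb E\big|\sin(2\pi\varepsilon/\ell)-\mathbb E\sin(2\pi\varepsilon/\ell)\big|>0 .$$

### 5.2 Proofs of the main results

#### Proof of Theorem 3.1

It suffices to take $L=L_0$. We apply Proposition 5.6 three times, with a small constant $c_*>0$.

First take $M=1$ and $\psi_1=c_*n^{-1/2}\psi$, for a fixed nonzero smooth odd $\psi$ supported in $[-w/4,w/4]$. Condition (5.4) follows from $d_k\le C\Delta$. This gives the lower bound $cn^{-1/2}$.

Next fix a nonzero smooth $\varphi$ supported in $(0,1)$, and put
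$$\varphi_j(v)=\varphi(v/b-j+1)-\varphi(-v/b-j+1).$$
Take $M=\lceil(n/\Delta^2)^{1/(2s+1)}\rceil$, $b=w/(4M)$ and $\psi_j=c_*b^s\varphi_j$. Then $\|\psi_j\|^2\asymp c_*^2b^{2s+1}$ and $n\Delta^{-2}b^{2s+1}\le1$, so (5.4) holds. The resulting bound is $cb^s\ge c(\Delta^2/n)^{s/(2s+1)}$.

For $\theta=1$ we have $d_k=\Delta$. Take $M=\lceil(n\Delta^{2s})^{1/(2s+1)}\rceil$, $b=\Delta/(2M)$ and
$$\psi_j(v)=c_*b^s\chi_0(v)\sum_{i\in\mathbb Z}\varphi_j(v-i\Delta).$$
Here $\chi_0$ is smooth, even, supported in $[-w/4,w/4]$ and equal to one on $[-w/8,w/8]$. The sum has period $\Delta$, so a shift by $\Delta$ changes only $\chi_0$. Therefore
$$\|\psi_j\|^2\asymp c_*^2b^{2s}/M,\qquad \|\psi_j(\cdot+\Delta)-\psi_j\|^2\le Cc_*^2\Delta^2b^{2s}/M .$$
Since $nb^{2s}/M\le1$, (5.4) holds. We obtain the bound $cb^s\ge c\min\{\Delta^s,(\Delta/n)^{s/(2s+1)}\}$, which completes (ii).

Finally, let $\theta\in\mathbb N$. Then $a_k+1/\theta=k^\theta\ell$ with $\ell=\Delta^\theta/\theta$. Apply Proposition 5.7 to $(\theta,m_0,F_0)\in\mathcal P(L_0/2)$, with $\tau=c\ell^s$. The sine has mean zero by symmetry, and its mean absolute value is at least $c$ when $\ell\le w$. As the supports are bounded, $\|F_\tau-F_0\|\ge c\Delta^{\theta s}$. The two triples give the same data distribution, so every estimator has risk at least $\|F_\tau-F_0\|/2$ at one of them. This proves (i). $\square$

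#### Proof of Theorem 3.2

The losses of $\hat F^*$ and $\hat F$ are bounded by a constant, so we may assume $\Delta\le\Delta_0$.

First consider $\hat F^*$ for $\eta\in\mathcal P^*$. If cells are merged, the last two terms of the asserted bound, evaluated at the new width, are $O(n^{-s/(2s-1)})=O(n^{-1/2})$. We may therefore assume $\Delta\ge n^{-1/(2s-1)}$. Then
$$\delta\le Cn^{-(s-1)/(2s-1)}\le Cn^{-1/3},\qquad \Delta\delta\le C(\Delta^2/n)^{s/(2s+1)}.$$
Propositions 5.2 and 5.3 give
$$\mathbb EB_n^2\le C\{\delta^4+\Delta^2\delta^2+\Delta^{2Js}\}. \tag{5.5}$$
Propositions 5.4 and 5.5 give
$$\mathbb E\|\bar F_{\hat\theta}-F(\cdot+\mu)\|^2\le C(n^{-1}+\mathbb EB_n^2).$$
Here we used that all differences of distribution functions involved vanish outside a fixed compact interval.

Since $F$ has mean zero, $\hat\mu-\mu=\int\{\bar F_{\hat\theta}-F(\cdot+\mu)\}$. Since $F$ is also Lipschitz,
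$$\|\hat F^*-F\|=\|\bar F_{\hat\theta}-F(\cdot+\hat\mu)\|\le C\|\bar F_{\hat\theta}-F(\cdot+\mu)\|.$$
This proves the bound on $\mathcal P^*$.

Now let $\eta\in\mathcal P$. The function $u\mapsto\mathbb EV_\theta(u+\varepsilon)$ has derivative in $[c,C]$ on $\mathcal U$. Hence $\nu(x)=\mathbb E(Y\mid X=x)$ is $C$-Lipschitz and has oscillation at least $c$. Let $\nu_j$ be the mean of $Y$ in bin $j$; it is a value of $\nu$ on that bin. For large $K_0$ we have $\max_j|\nu_{j+1}-\nu_j|\ge c_2/K_0$, where $c_2$ depends only on $\Theta$ and $L$.

Call $j$ good if $|\nu_{j+1}-\nu_j|\ge c_2/(2K_0)$. For such $j$, the mean value theorem gives $|m'|\ge c_3$ somewhere on bins $j$ and $j+1$, with $c_3$ depending only on $\Theta$ and $L$. Fix a large $K_0\ge4L/c_3$. Then $|m'|\ge c_3/2$ throughout these two bins. After rescaling, their observations form, conditionally on their number, a sample from a model satisfying (A1) and belonging to $\mathcal P^*$, with constant $L'=\max(L^2,K_0/c_3)$.

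Take $\Delta_0\le c_2/(16K_0)$. By Hoeffding's inequality, with probability at least $1-Ce^{-cn}$, each bin contains at least $cn$ observations and its average of $[Y_i]$ is within $c_2/(8K_0)$ of $\nu_j$. On this event the selected index is good. We then bound the squared loss of $\hat F$ by the sum of the squared losses for all good indices. The first part of the proof applies to each of these at most $K_0$ terms.

For the last assertion, take $J=\theta$ if $\theta\in\mathbb N$, and $J\ge1/(2s\gamma)$ otherwise. $\square$

#### Proof of Corollary 3.1

We have
$$n^{1/2}(\Delta^2/n)^{s/(2s+1)}=(n\Delta^{4s})^{1/(4s+2)},\qquad n^{1/2}(\Delta/n)^{s/(2s+1)}=(n\Delta^{2s})^{1/(4s+2)}.$$
Necessity follows from Theorem 3.1(ii). Sufficiency follows from Theorem 3.2, with $J=1$ for $\theta=1$ and $J=2$ otherwise. $\square$

#### Proof of Theorem 3.3

The condition on $\Delta$ survives merging. The choice of $n_1$ gives $n_1=o(n)$, $\delta^2\le Cn^{-2/3}\log n$ and
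$$n^{1/2}\Delta\delta\le(n\Delta^{4s})^{1/(8s+4)}\to0.$$
Thus (5.5), with $J$ as in the preceding proof, yields $B_n=o_P(n^{-1/2})$. By Proposition 5.4, $\hat\theta-\theta=O_P(n^{-1/2})$.

Put $T^\circ(e)=\int\{1(e\le v)-F(v)\}^2dv$ and
$$\xi_i=\{m(X_i)-\mathbb Em(X)\}\{T^\circ(\varepsilon_i)-\mathbb ET^\circ(\varepsilon)\}.$$
Since $\int|W_i(y)-1(Y_i\le y)|dy\le C\Delta$, we have $\mathbb E_1\{T_i(\theta)-T^\circ(\varepsilon_i)\}^2\le C(\|D\|^2+\Delta^2)$. By (A.4) in Appendix A, $\operatorname{Cov}_1(\tilde m(X_i),T_i(\theta))=O(B_n)$. Chebyshev's inequality and (5.2) therefore give
$$\hat\Psi(\theta)=n_2^{-1}\sum_{i>n_1}\xi_i+o_P(n^{-1/2}).$$

Differentiating (A.4) in $\vartheta$ shows likewise that $\hat\Psi'(\theta)$ converges in probability to
$$\Gamma=\partial_\vartheta\operatorname{Cov}(m(X),S_\vartheta(X))\big|_{\vartheta=\theta}.$$
Proposition 5.1 gives $\Gamma>0$, and $\hat\Psi''$ is bounded. With probability tending to one, $\hat\Psi$ thus changes sign between $\theta-n^{-1/4}$ and $\theta+n^{-1/4}$, so that $\hat\Psi(\hat\theta)=0$. Taylor's formula gives $\hat\theta-\theta=-\hat\Psi(\theta)/\Gamma+o_P(n^{-1/2})$. We take $\rho(X_i,Y_i)=-\xi_i/\Gamma$.

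By Proposition 5.5(i) and (iii),
$$\hat\mu-\mu=\int\alpha_n+(\hat\theta-\theta)\int q+o_P(n^{-1/2}).$$
In particular $\hat\mu=o_P(1)$. The same proposition gives, up to $o_P(n^{-1/2})$ in $L_2$,
$$\hat F^*=\alpha_n+F(\cdot+\mu-\hat\mu)+(\hat\theta-\theta)\,q(\cdot-\hat\mu)
=F+\alpha_n-f\int\alpha_n+(\hat\theta-\theta)\Big(q-f\int q\Big).$$
Now $\int\alpha_n=-n_2^{-1}\sum_{i>n_1}\varepsilon_i$ and $q-f\int q=h$. Because $n_1=o(n)$, the centered averages over the second subsample may be replaced by averages over the whole sample. The central limit theorem in $L_2(\mathbb R)$ finishes the proof. $\square$

#### Proof of Theorem 3.4

If $\theta$ is a nonzero integer, the numbers $a_k+1/\theta$ with $k\Delta\in\mathcal Y$ are finitely many rational multiples of $\Delta^\theta$. They lie in some lattice $\ell\mathbb Z$ with $\ell\le1$. Proposition 5.7 proves (ii).

For (i), suppose that $\tilde\eta$ gives the same law. By continuity,
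$$F(a_k-m(x))=\tilde F(\tilde a_k-\tilde m(x))\qquad\text{for all }k\ge1,\ x\in[0,1]. \tag{5.6}$$
Let $v_0$ maximize $f$. Since $f(v_0)\ge c$ and $f$ is $L$-Lipschitz, we can choose the constant $\lambda$ in (5.1) so that $f>0$ on $O=(v_0-\lambda,v_0+\lambda)$. Write $\mathcal K=\mathcal K(I(v_0))$.

On $O$ define $H(v)=\inf\{z:\tilde F(z)\ge F(v)\}$. This function is increasing and left-continuous, and $\tilde F\circ H=F$. For all but countably many $v$, $H(v)$ is the only solution of $\tilde F(z)=F(v)$. For $k\in\mathcal K$ and $v\in O$, (5.1) provides $x$ with $m(x)=a_k-v$. Applying (5.6) at $k$ and $k+1$ gives
$$H(v+d_k)=H(v)+\tilde d_k\qquad\text{whenever } v,\ v+d_k\in O. \tag{5.7}$$
This holds first outside a countable set, and then everywhere by left-continuity.

We use the classical rotation number argument. For $k,l\in\mathcal K$, consider the rotation of $[v_0,v_0+d_k+d_l)$ that adds $d_k$ when $v<v_0+d_l$ and subtracts $d_l$ otherwise. After $i$ additions and $j$ subtractions, $id_k-jd_l$ is bounded. By (5.7), so is $i\tilde d_k-j\tilde d_l$. Letting $i+j\to\infty$ gives $d_l/d_k=\tilde d_l/\tilde d_k$. The ratio
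$$\frac{d_{k+1}}{d_k}=\int_{k+1}^{k+2}\Big(\frac y{k+1}\Big)^{\theta-1}dy\ \Big/\int_k^{k+1}\Big(\frac y{k+1}\Big)^{\theta-1}dy$$
is strictly increasing in $\theta$. Hence $\tilde\theta=\theta$.

By Lemma 2 in Appendix B we can choose $k,l\in\mathcal K$ with $d_k/d_l$ irrational. The rotation then has dense orbits, along which $H(v)-v$ is constant. Left-continuity and (5.7) give $H(v)=v+a$ on all of $O$, for some constant $a$. In particular, $\tilde F$ is strictly increasing on $O+a$.

For each $x$, some $a_k-m(x)$ lies in $O$, so (5.6) gives $\tilde m(x)=m(x)-a$. By (5.1), every $v\in\mathcal V$ has the form $a_k-m(x)$. Hence $\tilde F(v+a)=F(v)$ on $\mathcal V$, and therefore on $\mathbb R$. Both means are zero, so $a=0$. $\square$

## Appendix A. Proof of the auxiliary results

#### Proof of Proposition 5.1

The substitution $v=\Lambda_\theta(y)-m(x)$ gives $S_\vartheta(x)=\sigma_\vartheta(m(x))$, where
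$$\sigma_\vartheta(u)=\int F(v)(1-F(v))\,V_\theta(v+u)^{\vartheta-\theta}dv .$$
Since $V_\theta'=V_\theta^{1-\theta}$,
$$\sigma_\vartheta'(u)=(\vartheta-\theta)\int F(v)(1-F(v))\,V_\theta(v+u)^{\vartheta-2\theta}dv .$$
For $u\in\mathcal U$ the last integral lies in $[c,C]$, by (A3) and because $\int F(1-F)\ge L^{-1}\int F(1-F)f=1/(6L)$. This proves the constancy of $S_\theta$ and the first bound. For the second, write the covariance as
$$\tfrac12\,\mathbb E\big[\{m(X)-m(X')\}\{S_\vartheta(X)-S_\vartheta(X')\}\big],$$
with $X'$ an independent copy of $X$, and use $\operatorname{Var}m(X)\ge c$. $\square$

#### Proof of Proposition 5.2

Since $\tilde S_{\tilde\theta}$ is constant, Proposition 5.1 gives
$$c|\tilde\theta-\theta|\le\big|\operatorname{Cov}\big(m(X),(S_{\tilde\theta}-\tilde S_{\tilde\theta})(X)\big)\big|\le C\|D\|.$$
The identity $m(x)=\Lambda_\theta(L)-\int_{1/L}^LG(x,y)y^{\theta-1}dy$ then gives $\|\tilde m-m\|\le C\|D\|$.

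Put $Q=\tilde F-F$ and $\beta(x)=|\tilde\theta-\theta|+|\tilde m(x)-m(x)|$, so that $\|\beta\|\le C\|D\|$. For $y\in\mathcal Y$,
$$D(x,y)=Q(\Lambda_\theta(y)-m(x))+Z(x,y),\qquad |Z|+|\partial_yZ|\le C\beta(x). \tag{A.1}$$
Here $Z=\tilde F(\Lambda_{\tilde\theta}(y)-\tilde m(x))-\tilde F(\Lambda_\theta(y)-m(x))$, and the bound uses two derivatives of $\tilde F$.

Fix $x$. On the interval $\Lambda_\theta([1/L,L])-m(x)$, (A.1) bounds $|Q|$ by $|D|+C\beta(x)$. Outside that interval, $|Q|$ is at most its value at the nearest endpoint, where $D=0$. As $Q$ has bounded support, $\|Q\|^2\le C\int D(x,y)^2dy+C\beta(x)^2$. Integration over $x$ completes (5.2).

For (5.3), fix $v_0\in\mathcal V$ and write $\mathcal K=\mathcal K(I(v_0))$. By (A.1), for $k\in\mathcal K$,
$$|Q(a_{k+1}-m(x))-Q(a_k-m(x))|\le|\tilde p_k(x)-p_k(x)|+C\Delta\beta(x).$$
Square, integrate over $x$, and substitute $v=a_k-m(x)$. Using (5.1) and $|m'|\le L$, we get
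$$\Delta\sum_{k\in\mathcal K}\int_{|v-v_0|\le2\lambda}|Q(v+d_k)-Q(v)|^2dv\le C\Delta^2(\kappa^2+\|D\|^2).$$
Let $g=\chi Q$, where $\chi$ is a smooth cutoff equal to one for $|v-v_0|\le\lambda$ and to zero for $|v-v_0|\ge2\lambda$. The increments of $\chi$ over distance $d_k$ are $O(\Delta)$, and $\|Q\|\le C\|D\|$. Hence
$$\Delta\sum_{k\in\mathcal K}\|g(\cdot+d_k)-g\|^2\le C\Delta^2(\kappa^2+\|D\|^2). \tag{A.2}$$

Let $\mathcal Fg$ be the Fourier transform of $g$, and put $\zeta=\Delta(\kappa+\|D\|)+\Delta^{Js}$. On $|\omega|\le c\Delta^{-J}$, combine Plancherel's identity, (A.2) and Lemma 1 in Appendix B. On the complement, use $\|g^{(s)}\|\le C$. This gives
$$\int\min(1,\omega^2\Delta^2)\,|\mathcal Fg(\omega)|^2d\omega\le C\zeta^2 .$$
Consequently $\|g(\cdot+t)-g\|\le C\zeta$ for $0\le t\le\max_{k\in\mathcal K(\mathcal Y)}d_k$.

Let $\mathcal V'$ be the $\lambda/4$-neighborhood of $\mathcal V$. It is covered by boundedly many intervals of radius $\lambda/2$ with centers $v_0\in\mathcal V$. For the same values of $t$, therefore,
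$$\int_{\mathcal V'}|Q(v+t)-Q(v)|^2dv\le C\zeta^2. \tag{A.3}$$

The function $D^\sharp$ vanishes on cells that do not meet $[1/L,L]$. If $y$ lies in any other cell, with index $k$, then $a_k-\mathcal U\subset\mathcal V'$. With $t=\Lambda_\theta(y)-a_k$, (A.1) gives
$$D^\sharp(x,y)=Q(a_k-m(x)+t)-Q(a_k-m(x))+O(\Delta\beta(x)).$$
Integrate the square over $x$, using $|m'|\ge1/L$ and (A.3), and then over $y$. We obtain $\|D^\sharp\|\le C\zeta$.

Finally, $D(x,k\Delta)=\sum_{j<k}(\tilde p_j-p_j)(x)$, so the Cauchy–Schwarz inequality gives $\|D-D^\sharp\|\le C\kappa$. Thus
$$\|D\|\le C\kappa+C\Delta\|D\|+C\Delta^{Js}.$$
For small $\Delta_0$ the middle term can be absorbed on the left, and (5.3) follows. $\square$

#### Proof of Proposition 5.3

A bounded subset of $C^s$ on a compact interval has supremum-norm entropy at most $Cr^{-1/s}$ at radius $r$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence $\log|\mathcal N|\le C(\Delta\delta)^{-1/s}=Cn_1\delta^2$. By (A.1), some member of $\mathcal N$ has $|\tilde p_k-p_k|\le C\Delta\delta$ for all $k$, and so has $\kappa\le C\delta$.

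For a fixed $\tilde\eta\in\mathcal N$, the variable
$$\gamma_{\tilde\eta}-\gamma_\eta=\Delta^{-1}\sum_k(\tilde p_k-p_k)(\tilde p_k+p_k)(X)-2\Delta^{-1}(\tilde p_N-p_N)(X)$$
is bounded by $C$ and has mean $\kappa^2$. Its second moment is at most $C\kappa^2$, because $p_k\le C\Delta$ and $\sum_k(\tilde p_k+p_k)^2\le C\Delta$.

Apply Bernstein's inequality and a union bound. With probability at least $1-2e^{-z}$, the sample mean of this variable differs from $\kappa^2$ by at most $\kappa^2/2+C(\delta^2+z/n_1)$, simultaneously over $\mathcal N$. On this event the minimizer satisfies $\kappa^2\le C(\delta^2+z/n_1)$. Integrate in $z$ and use $n_1\delta^2\ge1$. $\square$

#### Proof of Proposition 5.4

By construction, $\mathbb E_1(W_i(y)\mid X_i=x)=G(x,y)+D^\sharp(x,y)$. Hence
$$\mathbb E_1(T_i(\vartheta)\mid X_i=x)=S_\vartheta(x)+\int\{D^2+(1-2\tilde G)D^\sharp\}(x,y)\,y^{\vartheta-1}dy. \tag{A.4}$$
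Put $\Psi(\vartheta)=\operatorname{Cov}_1(\tilde m(X),S_\vartheta(X))$ and $\Psi^\circ(\vartheta)=\operatorname{Cov}_1(\tilde m(X_i),T_i(\vartheta))$. By (A.4), $|\Psi^\circ-\Psi|\le CB_n$.

The variables $\tilde m(X_i)$, $T_i$ and $T_i'$ are bounded. So $u=\hat\Psi-\Psi^\circ$ and $u'$ have conditional second moments at most $C/n_2$ at each point. Since $\sup|u|\le|u(\theta)|+\int_\Theta|u'|$, the variable $\xi=\sup_\Theta|\hat\Psi-\Psi|$ satisfies $\mathbb E_1\xi^2\le C(n_2^{-1}+B_n^2)$.

We have $\Psi(\theta)=0$, and therefore $|\Psi(\hat\theta)|\le2\xi$. Proposition 5.1 and (5.2) give
$$|\Psi(\vartheta)|\ge(c-C\|D\|)\,|\vartheta-\theta|.$$
If $C\|D\|\le c/2$, it follows that $|\hat\theta-\theta|\le C\xi$. Otherwise $|\hat\theta-\theta|\le C\|D\|^2$, because $\Theta$ is bounded. $\square$

#### Proof of Proposition 5.5

(i) We have $\Phi_\vartheta(t)=\mathbb E_1(G+D^\sharp)(X,V_\vartheta(t+\tilde m(X)))$. By Jensen's inequality and a change of variables, the term with $D^\sharp$ has norm at most $C\|D^\sharp\|$.

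The map $(\vartheta,z)\mapsto G(x,V_\vartheta(z))$ has uniformly bounded second derivatives, since $G(x,\cdot)$ is $C^2$ and is constant on either side of $[1/L,L]$. Expand this map around $(\theta,t+m(x))$ and integrate. The term with $G$ becomes
$$F(t)+f(t)\mu+(\vartheta-\theta)q(t)+O\big(\|\tilde m-m\|^2+(\vartheta-\theta)^2\big).$$
Now use $F(t)+f(t)\mu=F(t+\mu)+O(\mu^2)$ and (5.2). All remainders vanish outside a fixed compact interval.

(ii) The sets $\{(y,u):\Lambda_\vartheta(y)-t\le u\}$, indexed by $(\vartheta,t)$, form a VC class. Indeed, two distinct functions $\Lambda_\vartheta-t$ meet at most twice, by Rolle's theorem. They cannot produce both alternating patterns on four points ordered by $y$, and two points with the same $y$ cannot be shattered.

Let $Y_i^{(1)}=[Y_i]+\Delta$. Draw $Y_i^{(2)}$ from $\tilde G(X_i,\cdot)$, independently given the data, and let $Y_i^{(3)}=[Y_i^{(2)}]+\Delta$. Put
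$$I_i^{(j)}(\vartheta,t)=1\big(\Lambda_\vartheta(Y_i^{(j)})-\tilde m(X_i)\le t\big).$$
Then $\bar F_\vartheta(t)$ is the conditional expectation, given the data, of the average of $I_i^{(1)}+I_i^{(2)}-I_i^{(3)}$. The supremum of the empirical process over a VC class of sets has a second moment bounded in terms of the VC dimension alone (van der Vaart and Wellner, 1996, Theorem 2.14.1). Jensen's inequality gives (ii).

(iii) The conditional densities of $Y_i$ and $Y_i^{(2)}$ are bounded. Hence the differences
$$I_i^{(1)}(\vartheta,t-a)-1(\varepsilon_i\le t),\qquad (I_i^{(2)}-I_i^{(3)})(\vartheta,t-a)$$
have conditional second moments at most $C(\Delta+e_n+\|D\|)$.

Consider a class of differences of indicators from fixed VC classes, with second moments at most $\sigma^2<1$. By Theorem 2.1 of van der Vaart and Wellner (2011), the expected supremum of its empirical process is at most
$$C\big\{\sigma\sqrt{\log(e/\sigma)}+n_2^{-1/2}\log(e/\sigma)\big\},$$
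whatever the underlying law. Apply this conditionally on the pilot, together with Jensen's inequality. Let $n_2\to\infty$ and then $\sigma\to0$. $\square$

#### Proof of Proposition 5.6

For $\iota\in\{0,1\}^M$ put $F_\iota=F_0+\sum_j\iota_j\psi_j$. For small $c_0$ this is a distribution function with density at least $c$ on $[-w/2,w/2]$. Its mean is zero because $\int\psi_j=0$. Thus $(\theta,m_0,F_\iota)\in\mathcal P(L_0)$.

Change the coordinate $\iota_j$. The probability $p_k(x)$ can change only if an endpoint of $[a_k-m_0(x),a_{k+1}-m_0(x)]$ lies in $[-w/4,w/4]$. In that case $k\in\mathcal K(\mathcal Y)$ and $p_k(x)\ge c\Delta$. The $\chi^2$ divergence for one observation is therefore at most
$$C\Delta^{-1}\sum_{k\in\mathcal K(\mathcal Y)}\|\psi_j(\cdot+d_k)-\psi_j\|^2\le Cc_0/n .$$
For small $c_0$, the two laws of the sample are within $1/2$ in total variation.

We finish with Assouad's argument (Tsybakov, 2009, Section 2.7). Under the uniform prior on $\iota$, every estimator has expected integrated squared error at least $c\|\psi_j\|^2$ on the support of $\psi_j$. Sum over $j$. $\square$

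#### Proof of Proposition 5.7

Let $H(v)=v+\tau\sin(2\pi v/\ell)$. This function is odd and increasing, and $H(v+\ell)=H(v)+\ell$. Define
$$\varepsilon_\tau=H(\varepsilon)-\mathbb EH(\varepsilon),\qquad m_\tau(x)=H(m(x)+1/\theta)-1/\theta+\mathbb EH(\varepsilon),$$
and let $F_\tau$ be the distribution function of $\varepsilon_\tau$.

For $k\Delta\in\mathcal Y$, the lattice assumption gives $a_k-m_\tau(x)+\mathbb EH(\varepsilon)=H(a_k-m(x))$. Consequently
$$F_\tau(a_k-m_\tau(x))=F(a_k-m(x)).$$
These values are $0$ and $1$ at the first and last grid points in $\mathcal Y$. Hence all cell probabilities agree.

The derivatives of $H-\mathrm{id}$ and $H^{-1}-\mathrm{id}$ up to order $s$ are bounded by $C\tau/\ell^s$. Also $|m_\tau-m|\le2\tau$ and $|\varepsilon_\tau-\varepsilon|\le2\tau$. By the chain rule, the new triple is in $\mathcal P(2L)$ when $\tau/\ell^s$ is small.

Finally, $\varepsilon_\tau$ is an increasing function of $\varepsilon$, so $\int|F_\tau-F|=\mathbb E|\varepsilon_\tau-\varepsilon|$. This is the stated expression. It is positive because $\varepsilon$ has a density. $\square$

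## Appendix B

In both lemmas, $I\subset\mathcal Y$ is an interval of length at least a given $c_0>0$, and $\mathcal K=\mathcal K(I)$. Constants may depend on $c_0$.

The first lemma bounds the same kind of trigonometric sum as in multichannel boxcar deconvolution (Pensky and Sapatinas, 2011). Its proof uses repeated differencing, in the manner of Weyl and van der Corput.

**Lemma 1.** *If $J$ is admissible for $\theta$, $\Delta\le\Delta_0$ and $|\omega|\le c\Delta^{-J}$, then*
$$\Delta\sum_{k\in\mathcal K}|e^{\mathrm i\omega d_k}-1|^2\ge c\min(1,\omega^2\Delta^2).$$

**Proof.** We have $\Lambda_\theta^{(j)}(y)=(\theta-1)\cdots(\theta-j+1)y^{\theta-j}$. By admissibility, each derivative of order $1\le j\le J$ has constant sign on $\mathcal Y$, with modulus in some interval $[c_1,C_1]$, $c_1>0$. The forward differences satisfy $\nabla^ja_k=\Delta^j\Lambda_\theta^{(j)}(y)$ for some $y\in[k\Delta,(k+j)\Delta]$.

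Let $\langle z\rangle$ be the distance from $z$ to $2\pi\mathbb Z$, so that $|e^{\mathrm iz}-1|\ge(2/\pi)\langle z\rangle$. Assume $C_1|\omega|\le\Delta^{-J}$. If $C_1|\omega|\Delta\le1$, then $\langle\omega d_k\rangle\ge c_1|\omega|\Delta$, and the claim follows.

Otherwise choose $j\in\{1,\dots,J-1\}$ with $\sigma=C_1|\omega|\Delta^{j+1}\in(\Delta,1]$. Consider $z_k=\omega\nabla^ja_k$ for the $K\ge c_0/(2\Delta)$ consecutive indices with $[k\Delta,(k+j)\Delta]\subset I$. This sequence is monotone, with steps between $c_1\sigma/C_1$ and $\sigma$. For $0<\tau<1$, the number of terms with $\langle z_k\rangle\le\tau$ is therefore at most
$$\Big(\frac{K\sigma}6+2\Big)\Big(1+\frac{2C_1\tau}{c_1\sigma}\Big)\le\frac K6+2+C\tau K .$$
This is at most $K/2$ when $\tau$ and $\Delta_0$ are small constants. Hence $\sum_k\langle z_k\rangle^2\ge c/\Delta$.

Since $\nabla^ja_k=\nabla^{j-1}d_k$, the triangle inequality gives
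$$\langle z_k\rangle\le\sum_{i=0}^{j-1}\binom{j-1}i\langle\omega d_{k+i}\rangle .$$
Thus $\sum_k\langle z_k\rangle^2\le4^{j-1}\sum_{k\in\mathcal K}\langle\omega d_k\rangle^2$, which proves the lemma. $\square$

The second lemma uses the six exponentials theorem (Lang, 1966; Ramachandra, 1968). It states that if $x_1,x_2$ are linearly independent over $\mathbb Q$, and so are $y_1,y_2,y_3$, then at least one of the numbers $e^{x_iy_j}$ is transcendental. The deduction that a power is an integer when it takes three independent rationals to rationals is classical; see Alaoglu and Erdős (1944), who credit Siegel.

**Lemma 2.** *There is $\Delta_0>0$, depending only on $c_0$ and $L$, with the following property. If $\Delta\le\Delta_0$ and $\theta$ is not a nonzero integer, then $d_k/d_l$ is irrational for some $k,l\in\mathcal K$.*

**Proof.** Suppose that all these ratios are rational. If $\theta=0$, then $(k+1)^{i+j}=k^i(k+2)^j$ for some positive integers $k,i,j$. This is impossible, because $k+1$ is coprime to $k$ and to $k+2$.

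Let $\theta\ne0$. The differences $k^\theta-l^\theta$, $k,l\in\mathcal K$, are then rational multiples of a single number. Put $K=\min\mathcal K$ and $\tau=c_0/(8L)$. For small $\Delta$, the set $\mathcal K$ contains all integers in $[K,(1+2\tau)K]$, and $K\ge1/(2L\Delta)$.

Fix three distinct primes $p$ with $p/(p-1)\le1+\tau$. For each of them let $i=\lceil K/(p-1)\rceil$. If $\Delta$ is small, the integers $(p-1)i$, $(p-1)(i+1)$, $pi$ and $p(i+1)$ all lie in $\mathcal K$. Therefore
$$\Big(\frac p{p-1}\Big)^\theta=\frac{(p(i+1))^\theta-(pi)^\theta}{((p-1)(i+1))^\theta-((p-1)i)^\theta}\in\mathbb Q .$$

The three numbers $\log(p/(p-1))$ are linearly independent over $\mathbb Q$, since the largest prime in a multiplicative relation could not cancel. The six exponentials theorem, with $(x_1,x_2)=(1,\theta)$, shows that $\theta$ is rational. The exponent of $p$ in the rational number $(p/(p-1))^\theta$ then equals $\theta$. So $\theta$ is a nonzero integer, a contradiction. $\square$
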